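# Asymptotic distributions under asymptotically almost negatively associated samples: martingale limits and a strong invariance principle

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies the asymptotic distribution of distribution function estimators based on identically distributed, asymptotically almost negatively associated (AANA) samples. Suppose that the AANA coefficients satisfy $\sum_{i\le n}q(i)=o(\sqrt n)$ and that the sums over the early and late parts of the sample are asymptotically uncorrelated. For a smooth distribution function $F$ and bandwidth $o(n^{-1/4})$, the possible subsequential limit laws of the normalized kernel estimator at $x$ are exactly the laws of Brownian motion stopped by time $F(x)(1-F(x))$. The worst-case error of a one-sided normal confidence bound is therefore twice its nominal level. For strictly stationary AANA sequences with finite variance, no covariance condition is needed. We prove a functional central limit theorem and Strassen's almost sure invariance principle, with a limiting variance that may be random.

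**Keywords.** AANA sequences; kernel-type distribution estimator; asymptotic distribution; strong invariance principle

## 1. Introduction

Let $X_1,X_2,\ldots$ be real random variables with common distribution function (d.f.) $F$. The empirical and kernel-type estimators of $F$ are

$$F_n(x)=\frac1n\sum_{i=1}^n\mathbf 1(X_i\le x),\qquad \widehat F_n(x)=\frac1n\sum_{i=1}^nK\Big(\frac{x-X_i}{h_n}\Big),$$

where $K$ is a known d.f. and $h_n>0$ is a bandwidth. For independent samples, their study goes back to Watson and Leadbetter (1964) and Yamato (1973).

Much of the theory survives under negative association (NA), which requires nondecreasing functions of disjoint sets of variables to have nonpositive covariance (Joag-Dev & Proschan, 1983). For stationary NA sequences, Newman (1984) proved the central limit theorem and Shao (2000) gave its functional version. Shao and Su (1999) and Zhang (2001) proved laws of the iterated logarithm. Cai (2011) obtained a strong invariance principle under higher moments and a covariance decay rate, and Roussas (1995) studied the asymptotic normality of $\widehat F_n$.

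Chandra and Ghosal (1996) introduced the following wider class.

**Definition 1.1.** A sequence $\{X_n\}$ is AANA if there are numbers $0\le q(n)\to0$ such that

$$\operatorname{Cov}\big(a(X_n),g(X_{n+1},\ldots,X_{n+k})\big)\le q(n)\{\operatorname{Var}a(X_n)\operatorname{Var}g(X_{n+1},\ldots,X_{n+k})\}^{1/2}$$

for all $n,k\ge1$ and all coordinatewise nondecreasing $a,g$ for which the variances exist.

Work on this class has concentrated on moment inequalities and convergence rates; see Yuan and An (2009). Wu et al. (2025) studied uniform strong rates for $\widehat F_n$ under AANA samples and left its asymptotic distribution open. The subsequent work of Ba et al. (2026), on another dependence class, also concerns rates.

The difficulty is that Definition 1.1 separates only one variable from its future, whereas the NA limit theorems separate whole blocks. The case $q\equiv0$ is the negative form of weak association in sequence (Rüschendorf, 2004). Wu et al. (2025) identify it with NA, but the two classes turn out to have different limit theories.

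In this paper, Theorem 3.1 classifies the limits of AANA sums under the two conditions in the abstract. They are continuous martingales with bounded volatility, and every such martingale occurs. Theorems 3.2 and 3.3 give weak and strong invariance principles for all strictly stationary AANA sequences with finite variance.

Section 2 lists the assumptions and Section 3 states the results. Section 4 gives examples and Section 5 concludes. The proofs are in the Appendix.

## 2. Basic assumptions

For functions $\psi_n$, define the partial sum process, read backwards from $X_n$, by

$$W_n(t)=n^{-1/2}\sum_{i=n-\lfloor nt\rfloor+1}^n\psi_n(X_i),\qquad 0\le t\le1 .$$

**Assumptions.**

**(A1)** The sequence $\{X_i\}$ is AANA with common d.f. $F$, and $\sum_{i\le n}q(i)=o(\sqrt n)$.

**(A2)** The functions $\psi_n,\psi$ are monotone and have mean zero under $F$. Moreover, $\psi_n\to\psi$ in $L^2(F)$ and $\sigma^2=\int\psi^2dF\in(0,\infty)$.

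**(A3)** $\operatorname{Cov}(W_n(t),W_n(1)-W_n(t))\to0$ for each $t\in(0,1)$.

**(A4)** $F''$ exists and is bounded, $0<F(x)<1$, the d.f. $K$ has mean zero and finite variance, and $nh_n^4\to0$.

**(A5)** With $H_l(s,t)=P(X_1\le s,X_{1+l}\le t)-F(s)F(t)$, the series $\sum_{l\ge1}|H_l|$ converges uniformly near $(x,x)$.

**Remark 2.1.** The usual AANA condition $\sum q(i)^2<\infty$ implies the bound in (A1). For a strictly stationary AANA sequence one may take $q\equiv0$, by shifting the index in Definition 1.1 to infinity. Assumption (A3) is then automatic when $\psi_n=\psi$. Assumption (A5) is used only to pass from $F_n$ to $\widehat F_n$ in the stationary case.

## 3. Main results

Let $B$ denote standard Brownian motion. Let $\mathcal M(\sigma)$ be the set of laws of continuous martingales $M$ on $[0,1]$ with $M_0=0$ and

$$\langle M\rangle_t-\langle M\rangle_s\le\sigma^2(t-s),\qquad s<t.$$

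Let $\mathcal L(\sigma)$ be the set of laws of $M_1$. By the Dambis–Dubins–Schwarz theorem, these are the laws of $B_\tau$, where $\tau\le\sigma^2$ is a stopping time of a filtration in which $B$ is a Brownian motion. A *limit point* means a subsequential limit in distribution.

**Theorem 3.1.** *Let $F,\psi_n,\psi$ satisfy (A2).*

*(i) Under (A1), $\{W_n\}$ is tight in $D[0,1]$. All its limit points belong to $\mathcal M(\sigma)$ if and only if (A3) holds.*

*(ii) There is a sequence satisfying (A1) and (A3), with $q\equiv0$, for which every law in $\mathcal M(\sigma)$ is a limit point.*

*(iii) For every $c>0$, there is a pairwise independent AANA sequence with d.f. $F$ and $q(n)=c/\sqrt n$ for which $W_n(1)$ has a limit point outside $\mathcal L(\sigma)$.*

**Remark 3.1.** Part (iii) shows that $o(\sqrt n)$ cannot be replaced by $O(\sqrt n)$ in (A1). Part (ii) has no analogue under NA: uncorrelated NA variables are independent, so (A3) makes every limit point Gaussian. The set $\mathcal M(\sigma)$ also underlies Peng's $G$-expectation; see Dolinsky et al. (2012).

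**Corollary 3.1.** *Let $\psi_n(y)=K((x-y)/h_n)-E\widehat F_n(x)$ and $\sigma^2=F(x)(1-F(x))$. Under (A1), (A3) and (A4), the sequence $T_n=\sqrt n(\widehat F_n(x)-F(x))$ is tight and its limit points lie in $\mathcal L(\sigma)$. For $z>0$,*

$$\limsup_nP(T_n\ge z\sigma)\le2P(B_1\ge z),\qquad \limsup_nP(|T_n|\ge z\sigma)\le P\Big(\max_{t\le1}|B_t|\ge z\Big).\tag{1}$$

*For some such sample with $q\equiv0$, every law in $\mathcal L(\sigma)$ is a limit point, and both bounds are equalities for all $z>0$.*

**Remark 3.2.** If also $\operatorname{Var}T_n\to\sigma^2$, the limit is $N(0,\sigma^2)$, because $E\tau=\sigma^2$ forces $\tau=\sigma^2$. This covers the three simulation designs of Wu et al. (2025).

Next, let $\{X_i\}$ be strictly stationary. Put $\xi_i=\psi(X_i)$ and $S_n=\xi_1+\cdots+\xi_n$. With $\mathcal I$ the invariant $\sigma$-field of $\{\xi_i\}$, define

$$\eta=\sigma^2+2\sum_{l\ge1}E(\xi_1\xi_{1+l}\mid\mathcal I).\tag{2}$$

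**Theorem 3.2.** *Let $\{X_i\}$ be strictly stationary and AANA. Let $\psi$ be monotone, with $E\xi_1=0$ and $E\xi_1^2=\sigma^2\in(0,\infty)$.*

*(i) The series (2) converges a.s., $0\le\eta\le\sigma^2$, and*
$$\big(\eta,\ n^{-1/2}S_{\lfloor n\cdot\rfloor}\big)\Rightarrow(\eta,\sqrt\eta\,B)\quad\text{in }\mathbb R\times D[0,1],$$
*where $B$ is independent of $\eta$.*

*(ii) If $\ell\to\infty$ and $N\to\infty$, then $(N\ell)^{-1}\sum_{b=1}^N(S_{b\ell}-S_{(b-1)\ell})^2\to\eta$ in probability.*

*(iii) For given $F$ and $\psi$, every distribution on $(0,\sigma^2]$ is the law of $\eta$ for some such sequence.*

**Theorem 3.3.** *Under the assumptions of Theorem 3.2, an extension of the probability space carries a Brownian motion $B$, independent of $\eta$, such that*

$$S_n=\sqrt\eta\,B_n+o\big(\sqrt{n\log\log n}\big)\quad\text{a.s.}$$

**Remark 3.3.** For independent variables, this is the theorem of Strassen (1964). Even there, the error term cannot be improved under a second moment alone (Major, 1976). Theorem 3.3 implies the functional law of the iterated logarithm. For ergodic sequences, $\eta$ is the constant $\lim n^{-1}ES_n^2$.

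To apply these results, take $\psi(y)=\mathbf 1(y\le x)-F(x)$. Choose $\ell\to\infty$ with $N=\lfloor n/\ell\rfloor\to\infty$. Let $\bar I_b$ be the proportion of observations not exceeding $x$ in the $b$th block of length $\ell$, and put $\hat\eta_n=\ell N^{-1}\sum_{b\le N}(\bar I_b-F_n(x))^2$.

**Corollary 3.2.** *Let $\{X_i\}$ be strictly stationary and AANA, with $0<F(x)<1$. Then*

$$\limsup_n\frac{\pm\sqrt n\,(F_n(x)-F(x))}{\sqrt{2\log\log n}}=\sqrt\eta\quad\text{a.s.},$$

*and $\sqrt n(F_n(x)-F(x))\Rightarrow\sqrt\eta B_1$. If $\eta>0$ a.s., then*

$$\sqrt{n/\hat\eta_n}\,(F_n(x)-F(x))\Rightarrow N(0,1).$$

*Under (A4) and (A5), both weak limits also hold for $\widehat F_n(x)$.*

## 4. Examples

Call a block of $m$ variables *free* if they are independent with d.f. $F$. Call it *stratified* if it has the form

$$F^{-1}\big((\pi(i)-U_i)/m\big),\qquad i=1,\ldots,m,$$

where $\pi$ is a uniform random permutation and the $U_i$ are independent uniform variables. Both blocks are NA (Joag-Dev & Proschan, 1983), and both have marginal d.f. $F$.

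The sum of $\psi$ over a stratified block has variance $ms_m^2$. Here $s_m$ is the $L^2(0,1)$ distance from $\psi\circ F^{-1}$ to its averages over the $m$ strata, so $s_m\to0$.

**Example 4.1 (switching samples).** Generate $Y_1,\ldots,Y_L$ block by block, choosing each block's type by any rule based on the past. Let $\mathcal H$ contain the earlier blocks and the type of the block containing $Y_i$. Since $E(a(Y_i)\mid\mathcal H)$ is constant,

$$\operatorname{Cov}\big(a(Y_i),g(Y_1,\ldots,Y_{i-1})\big)=E\operatorname{Cov}(a,g\mid\mathcal H)\le0$$

for nondecreasing $a,g$. Thus $Y_L,\ldots,Y_1$ satisfies Definition 1.1 with $q\equiv0$. For every $d\in L^2(F)$ we also have

$$\operatorname{Cov}(d(Y_i),d(Y_k))\le0\qquad(i\ne k),\tag{3}$$

with equality across blocks. Indeed, within a stratified block, this covariance is $-(m-1)^{-1}$ times the variance of the stratum means.

**Example 4.2 (stationary mixtures).** Cut the integers into blocks of length $m$, with a uniform random offset. Make each block, independently, stratified with probability $\lambda$ and free otherwise. The result is stationary and ergodic, with $\eta=(1-\lambda)\sigma^2+\lambda s_m^2$. The conditioning argument above shows that it is AANA, and that it remains so when $(m,\lambda)$ is random.

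Table 1 evaluates the sharp two-sided bound in (1).

**Table 1.** Asymptotic error of the interval $\widehat F_n(x)\pm z\sigma/\sqrt n$ under Corollary 3.1.

| Nominal error | Normal value of $z$ | Worst-case error | Value of $z$ restoring the nominal error |
|---|---|---|---|
| 0.10 | 1.645 | 0.200 | 1.960 |
| 0.05 | 1.960 | 0.100 | 2.241 |
| 0.01 | 2.576 | 0.020 | 2.807 |

## 5. Conclusion

Under (A1), the asymptotic variance of a distribution estimator is no larger than under independence. Nevertheless, the usual normal interval can be too short. Under (A3) and (A4), Corollary 3.1 gives the exact correction. For stationary samples with $\eta>0$, studentizing the empirical estimator restores normality without a covariance assumption.

The results for the estimators are pointwise in $x$. The limit points of nonstationary sequences that violate (A3) are not classified here.

## References

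Ba, P., Feng, Z., Shi, J., & Lyu, Y. (2026). Uniform strong convergence of kernel-type estimators for m-LENQD sequences with applications. arXiv:2610.36496.

Bolthausen, E. (1982). Exact convergence rates in some martingale central limit theorems. *Ann. Probab.*, 10, 672–688.

Cai, G. (2011). A strong invariance principle for negatively associated random fields. *Czechoslovak Math. J.*, 61, 27–40.

Chandra, T. K., & Ghosal, S. (1996). Extensions of the strong law of large numbers of Marcinkiewicz and Zygmund for dependent variables. *Acta Math. Hungar.*, 71, 327–336.

Dolinsky, Y., Nutz, M., & Soner, H. M. (2012). Weak approximation of G-expectations. *Stochastic Process. Appl.*, 122, 664–675.

Joag-Dev, K., & Proschan, F. (1983). Negative association of random variables with applications. *Ann. Statist.*, 11, 286–295.

Kechris, A. S. (1995). *Classical Descriptive Set Theory*. Springer.

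Lasry, J.-M., & Lions, P.-L. (1986). A remark on regularization in Hilbert spaces. *Israel J. Math.*, 55, 257–266.

Major, P. (1976). Approximation of partial sums of i.i.d.r.v.s when the summands have only two moments. *Z. Wahrsch. Verw. Gebiete*, 35, 221–229.

Newman, C. M. (1984). Asymptotic independence and limit theorems for positively and negatively dependent random variables. In *Inequalities in Statistics and Probability* (pp. 127–140). IMS.

Newman, C. M., & Wright, A. L. (1981). An invariance principle for certain dependent sequences. *Ann. Probab.*, 9, 671–675.

Rio, E. (2009). Upper bounds for minimal distances in the central limit theorem. *Ann. Inst. H. Poincaré Probab. Statist.*, 45, 802–817.

Roussas, G. G. (1995). Asymptotic normality of a smooth estimate of a random field distribution function under association. *Statist. Probab. Lett.*, 24, 77–90.

Rüschendorf, L. (2004). Comparison of multivariate risks and positive dependence. *J. Appl. Probab.*, 41, 391–406.

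Shao, Q.-M. (2000). A comparison theorem on moment inequalities between negatively associated and independent random variables. *J. Theoret. Probab.*, 13, 343–356.

Shao, Q.-M., & Su, C. (1999). The law of the iterated logarithm for negatively associated random variables. *Stochastic Process. Appl.*, 83, 139–148.

Strassen, V. (1964). An invariance principle for the law of the iterated logarithm. *Z. Wahrsch. Verw. Gebiete*, 3, 211–226.

Watson, G. S., & Leadbetter, M. R. (1964). Hazard analysis II. *Sankhyā A*, 26, 101–116.

Wu, S., Wu, Y., Yang, W., & Wang, X. (2025). The uniformly strong consistency of kernel-type distribution estimator under asymptotically almost negatively associated samples. *Statist. Theory Related Fields*, 9, 124–140.

Yamato, H. (1973). Uniform convergence of an estimator of a distribution function. *Bull. Math. Statist.*, 15, 69–78.

Yuan, D., & An, J. (2009). Rosenthal type inequalities for asymptotically almost negatively associated random variables and applications. *Sci. China Ser. A*, 52, 1887–1904.

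Zhang, L.-X. (2001). Strassen's law of the iterated logarithm for negatively associated random vectors. *Stochastic Process. Appl.*, 95, 311–328.

## Appendix. Proofs of the main results

Applying one monotone function to every term preserves Definition 1.1 and its coefficients. Only continuous test functions will be applied to the transformed sequence.

For an integer interval $I$, write $S(I)=\sum_{k\in I}\xi_k$ and $q(I)=\sum_{k\in I}q(k)$. Let $S^*(I)$ be the largest absolute sum over an initial segment of $I$. Put

$$[y]_r=\max(-r,\min(y,r)),\qquad a_j=(2^j\log j)^{1/2}.$$

The first two lemmas adapt arguments of Newman and Wright (1981), Newman (1984), and Chandra and Ghosal (1996).

**Lemma A.1.** *Let $\{\xi_k\}$ be identically distributed and AANA, with mean zero and variance $s^2$. Put $R=s(|I|^{1/2}+q(I))$. Then $\|S(I)\|_2\le R$ and $\|S^*(I)\|_2\le2R$. For $u>r>0$,*

$$E(S^*(I)-u)_+^2\le4sq(I)R+2|I|\Big\{E\xi_1^2\mathbf 1(|\xi_1|>r)+\frac{r^2R^2}{(u-r)^2}\Big\}.$$

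*Proof.* Starting from zero at the right end of $I$, define $M_k=(\xi_k+M_{k+1})_+$. Each $M_k$ is a nondecreasing function of $\xi_k,\xi_{k+1},\ldots$, so

$$EM_k^2\le EM_{k+1}^2+2sq(k)\|M_{k+1}\|_2+s^2.$$

Induction gives $\|M_k\|_2\le R$. Omitting the positive part gives the bound for $S(I)$.

For $\varphi(y)=(y-u)_+^2$, Taylor's formula gives

$$\varphi(M_k)\le\varphi(M_{k+1})+\xi_k\varphi'(M_{k+1})+\xi_k^2\mathbf 1(|\xi_k|>r)+r^2\mathbf 1(M_{k+1}>u-r).$$

The second term on the right has expectation at most $2sq(k)R$. Sum over $k$, use Chebyshev's inequality, and repeat the argument for $-\xi$. ∎

**Lemma A.2.** *Suppose also that $\{\xi_k\}$ is strictly stationary, so that $q\equiv0$. Put $c_l=-E\xi_1\xi_{1+l}$ and $\xi_k^{(p)}=[\xi_k]_p-E[\xi_k]_p$.*

*(a) $c_l\ge0$ and $n^{-1}ES_n^2\to s^2-2\sum_lc_l\ge0$.*

*(b) If $\Phi$ depends on finitely many $\xi_i$ with $i>k$, and is $L_i$-Lipschitz in $\xi_i$, then*
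$$|E\xi_k^{(p)}\Phi|\le\sum_iL_ic_{i-k}.$$

*(c) $P\big(|\sum_{k\le n}\xi_k^{(p)}|>u\sqrt n\big)\le4e^{-u^2/(2p^2)}$.*

*(d) $\sum_{j\ge2}P\big(S^*((0,2^j])>6sa_j\big)<\infty$.*

*Proof.* Part (a) follows from $0\le n^{-1}ES_n^2=s^2-2\sum_{l<n}(1-l/n)c_l$.

For (b), both functions $\sum_iL_i\xi_i\pm\Phi$ are nondecreasing. Hence $|E\xi_k^{(p)}\Phi|\le-\sum_iL_iE\xi_k^{(p)}\xi_i$. Since $\xi_k-\xi_k^{(p)}$ is nondecreasing in $\xi_k$, we have $-E\xi_k^{(p)}\xi_i\le c_{i-k}$.

For bounded summands, $Ee^{\pm\lambda(\xi_k+M_{k+1})}\le Ee^{\pm\lambda\xi_k}Ee^{\pm\lambda M_{k+1}}$. Iterating the resulting bound for $E\cosh(\lambda M_k)$ gives

$$P(S^*(I)>u)\le4e^{-\lambda u}\big(\max\nolimits_\pm Ee^{\pm\lambda\xi_1}\big)^{|I|}.\tag{4}$$

Hoeffding's lemma now proves (c).

For (d), assume $s>0$ and put $r_j=s(2^j/\log j)^{1/2}$. For large $j$, split $\xi_k$ into the three monotone parts

$$[\xi_k]_{r_j},\qquad[\xi_k]_{a_j}-[\xi_k]_{r_j},\qquad\xi_k-[\xi_k]_{a_j},$$

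and centre each. By (4) with $\lambda=1/(2r_j)$, the first maximal sum exceeds $5sa_j$ with probability at most $4j^{-2}$. By Lemma A.1, the second exceeds $sa_j/2$ with probability at most

$$\frac C{\log j}E\xi_1^2\mathbf 1(r_j<|\xi_1|\le a_j)+C2^jP(|\xi_1|>a_j).$$

This is summable, because $E\xi_1^2<\infty$ and $\sum_j\mathbf 1(r_j<y\le a_j)/\log j$ is bounded in $y$. Before centring, the third part vanishes throughout $(0,2^j]$ except with summable probability. Its centring contributes at most $2^js^2/a_j=o(a_j)$. ∎

**Lemma A.3.** *Under the assumptions of Lemma A.2, almost every ergodic component has the original marginal law and satisfies Definition 1.1 with $q\equiv0$ for continuous test functions.*

*Proof.* Let $a(\xi_1)$ and $g(\xi_2,\ldots,\xi_k)$ be bounded, Lipschitz and nondecreasing, with $Ea=0$. Take a bounded Lipschitz vector function $h$ and a bounded Lipschitz function $\phi\ge0$. Set

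$$H_N=\phi\Big(N^{-1}\sum_{t=1}^Nh(\xi_{t+1},\ldots,\xi_{t+r})\Big).$$

Each coordinate Lipschitz constant of $H_N$ is $O(1/N)$. Therefore $gH_N+CN^{-1}\sum_{i=2}^{N+r}\xi_i$ is nondecreasing, and $E(agH_N)\le C'N^{-1/2}$.

By the ergodic theorem, $E(agH)\le0$ for $H=\phi(E(h\mid\mathcal I))$. Such $H$ are dense among the nonnegative elements of $L^1(\mathcal I)$. Hence $E(ag\mid\mathcal I)\le0$ a.s. The choices $g=\pm1$ identify the conditional marginal law. Apply these conclusions to a countable dense family of $a,g$, and finish by approximation and truncation. ∎

### A.1 Proof of Theorem 3.1

**(i)** Put $\xi_k=\psi_n(X_k)$. Consider intervals $I\subset[1,n]$ with $|I|/n$ bounded away from zero. Lemma A.1, with truncation level $\sqrt u$, gives

$$\limsup_nE\big(|I|^{-1/2}S^*(I)-u\big)_+^2\le\rho(u):=2\int_{|\psi|\ge\sqrt u}\psi^2dF+\frac{2\sigma^2}u .$$

Since $\rho(u)\to0$, the variables $W_n(t)^2$ are uniformly integrable. Divide $[1,n]$ into $d$ nearly equal intervals. Then

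$$\limsup_n\sum_IP(S^*(I)>\varepsilon\sqrt n)\le4\varepsilon^{-2}\rho(\varepsilon\sqrt d/2),$$

which tends to zero as $d\to\infty$. This proves tightness and continuity of the limit points. If all limit points are martingales, uniform integrability gives (A3).

Conversely, assume (A3). If $\Psi_k$ are nondecreasing functions of $\xi_{k+1},\ldots,\xi_n$ with uniformly bounded $L^2$ norms, (A1) gives

$$\limsup_nn^{-1/2}\sum_kE\xi_k\Psi_k\le0.\tag{5}$$

Fix $s<t$ and put $D_n=W_n(t)-W_n(s)$. By (5), the covariances of $W_n(s)$ with $D_n$ and with $W_n(1)-W_n(t)$ both have nonpositive upper limit. Their sum tends to zero, so

$$ED_nW_n(s)\to0.\tag{6}$$

Let $G_n\in[0,1]$ be a fixed Lipschitz function of finitely many values of $W_n$ on $[0,s]$. For some constant $\lambda$, both functions $\lambda W_n(s)\pm G_n$ are nondecreasing. Thus (5) and (6) give $ED_nG_n\to0$, and every limit point $W$ is a martingale.

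To bound its quadratic variation, define $\varphi_r(0)=0$ and $\varphi_r'(y)=2[y]_r$. Partition the indices of $D_n$ into any deterministic intervals $J$. Let $T_J$ be the part of $D_n$ contributed by indices to the right of $J$. Then

$$\varphi_r(D_n)\le n^{-1/2}\sum_JS(J)\varphi_r'(T_J)+n^{-1}\sum_JS(J)^2.$$

Since $G_n\ge0$, the function $\varphi_r'(T_J)G_n+2r\lambda W_n(s)$ is nondecreasing. By (5) and (6),

$$\limsup_nE\Big[\Big(\varphi_r(D_n)-n^{-1}\sum_JS(J)^2\Big)G_n\Big]\le0.\tag{7}$$

Take the $J$ to be singletons. Then $n^{-1}\sum_JS(J)^2\to\sigma^2(t-s)$ in $L^1$, by Lemma A.1 applied to truncations of the monotone functions $(\xi_k^\pm)^2$. Pass to the limit in (7) and let $r\to\infty$. It follows that $W(t)^2-\sigma^2t$ is a supermartingale. By uniqueness of the Doob–Meyer decomposition, $\langle W\rangle_t-\sigma^2t$ is nonincreasing.

**(ii)** Represent a target martingale as $M_t=B_{A_t}$. Here $A_t=\langle M\rangle_t$ are stopping times of a filtration $(\mathcal G_u)$ in which $B$ is a Brownian motion. Let $m$ divide $L$, with $m\to\infty$ and $m/L\to0$.

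Skorokhod embedding gives stopping times $0=\tau_0\le\tau_1\le\cdots$ and independent variables $Y_k'$ with d.f. $F$ such that

$$B_{\tau_k}-B_{\tau_{k-1}}=L^{-1/2}\psi(Y_k'),\qquad \delta:=\max_{k\le L}|\tau_k-\sigma^2k/L|\to0\ \text{ in probability}.$$

Each $Y_k'$ is drawn from its conditional law given $\psi(Y_k')$, using fresh randomness.

Build a switching sample with blocks $b=0,\ldots,L/m-1$. Let $k_b$ be the number of free variables used before block $b$. If $\tau_{k_b}<A_{bm/L}$, use the next $m$ variables $Y_k'$. Otherwise use a fresh stratified block. Since $\{\tau_k<A_t\}\in\mathcal G_{\tau_k}$, this choice does not anticipate the unused $Y_k'$, and Example 4.1 applies.

The difference $e_b=\sigma^2k_b/L-A_{bm/L}$ changes by at most $\sigma^2m/L$ at each step. It cannot decrease when $e_b<-\delta$ and cannot increase when $e_b\ge\delta$. Hence

$$\max_b|\tau_{k_b}-A_{bm/L}|\le2\delta+\sigma^2m/L.$$

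The complete free blocks therefore contribute $M_t+o_P(1)$ to $L^{-1/2}\sum_{k\le Lt}\psi(Y_k)$. The complete stratified blocks contribute variance at most $s_m^2$, and the incomplete block contributes variance at most $\sigma^2m/L$. So the finite-dimensional distributions converge to those of $M$.

Now let $L_r=r\cdot r!$ and $n_r=L_1+\cdots+L_r=(r+1)!-1$. Fill the intervals $(n_{r-1},n_r]$ independently with reversed switching samples, using $L=L_r$ and $m=r$. Let the targets visit each member of a countable dense subset of $\mathcal M(\sigma)$ infinitely often.

The resulting sequence has $q\equiv0$. It satisfies (A3), because any cut splits at most one block, of length $o(n)$. By (3), replacing $\psi$ by $\psi_n$ has an $L^2$-negligible effect on $W_n(t)$. Since $n_r/L_r\to1$ and $W_n$ is tight, each target is a limit point. The set of limit points is closed, which proves (ii).

**(iii)** Use independent consecutive segments of lengths $3L_r$. Within segment $r$, let $Z_1,Z_2,Z_3$ be the sums of $\psi(X_i)$ over its three thirds, divided by $\sigma\sqrt{L_r}$. Let $E_0$ refer to making the variables in this segment independent with d.f. $F$. Give the segment the density

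$$p=1+\varepsilon\prod_{i=1}^3(\sin Z_i-E_0\sin Z_i),\qquad 0<\varepsilon\le1/16,$$

relative to that law. Then $p\ge1/2$. Integrating out one third shows that the variables are pairwise independent with d.f. $F$.

Let $p_k$ be $p$ with $\psi(X_k)$ replaced by zero, so that $|p-p_k|\le4\varepsilon|\psi(X_k)|/(\sigma\sqrt{L_r})$. For centred $a(X_k)$ and a centred function $g$ of later variables,

$$|Eag|=|E_0\,ag(p-p_k)|\le8\varepsilon L_r^{-1/2}\|a\|_2\|g\|_2.$$

As $k\le6L_r$, the sequence is AANA with $q(k)=c/\sqrt k$ whenever $20\varepsilon\le c$.

The limit of $(Z_1,Z_2,Z_3)$ has density $1+\varepsilon\prod\sin z_i$ relative to the standard normal law. Thus $W_{3n_r}(1)$ has a limit with variance $\sigma^2$ and nonzero third moment. The only member of $\mathcal L(\sigma)$ with variance $\sigma^2$ is normal. ∎

### A.2 Proof of Theorem 3.2

By Lemmas A.2(a) and A.3, the series (2) converges and $0\le\eta\le\sigma^2$. Conditioning on $\mathcal I$ reduces (i) and (ii) to the ergodic case.

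Assumption (A3) holds, since its covariance is bounded in absolute value by $n^{-1}\sum_lc_l\min(l,n)\to0$. In (7), use intervals of fixed length $m$, with shorter intervals at the ends, and average over the $m$ offsets. By the ergodic theorem, the averaged sum of squares tends to $(t-s)ES_m^2/m$ in $L^1$.

Letting $m\to\infty$ shows that every limit point has $\eta$-Lipschitz quadratic variation. Uniform integrability gives $E\langle W\rangle_1=\eta$, so $\langle W\rangle_t=\eta t$. Lévy's characterization and time reversal prove (i).

For (ii), put $\zeta_b=\ell^{-1/2}(S_{b\ell}-S_{(b-1)\ell})$. For fixed $d$, part (i) and uniform integrability give

$$\limsup_{\ell\to\infty}E\Big|d^{-1}\sum_{b\le d}\zeta_b^2-\eta\Big|\le\eta\sqrt{2/d}.$$

Split the $N$ blocks into groups of $d$, use stationarity, and let $d\to\infty$. This proves (ii), with $L^1$ convergence in the ergodic case.

For (iii), draw $v\in(0,\sigma^2]$ from the prescribed law. In Example 4.2, take the least $m$ with $s_m^2<v$, and put $\lambda=(\sigma^2-v)/(\sigma^2-s_m^2)$. Then $\eta=v$. ∎

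### A.3 Proof of Theorem 3.3

Assume first that the sequence is ergodic, and extend it to a two-sided sequence. For integers $p\ge1$, let $\eta_p$ be the limiting variance of $\xi^{(p)}$ and put $\sigma_p=\|\xi_1-\xi_1^{(p)}\|_2$. Lemma A.1 gives $|\sqrt{\eta_p}-\sqrt\eta|\le\sigma_p\to0$.

We first show that sums of squared block sums converge almost surely. We then use these sums as a clock in a Lindeberg argument. Stopping the clock and completing the variance is a martingale device; see Bolthausen (1982). Summing covariance errors across scales follows Shao and Su (1999). Deriving transport bounds from smooth test functions is in the spirit of Rio (2009).

**Step 1. Almost sure convergence of the clock.** Independently of $\xi$, choose nested partitions $\mathcal D_i$ of $\mathbb Z$ into intervals of length $2^i$, with uniform random offsets. Their joint law is shift invariant.

Fix $p$, and let $S^{(p)}$ denote sums of $\xi^{(p)}$. For a grid interval $I$ of length at least $2^i$, define

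$$Q_i(I)=|I|^{-1}\sum_{J\in\mathcal D_i,\ J\subset I}S^{(p)}(J)^2.$$

For $j\ge64$, let $N_j$ be the least power of two that is at least $j^{10}$, and put $i(j)=j-\log_2N_j$. We claim that

$$\max_{I\in\mathcal D_j,\ I\subset(0,6p2^j]}|Q_{i(j)}(I)-\eta_p|\to0\quad\text{a.s.}\tag{8}$$

For $i\ge1$, let $M$ be the least power of two that is at least $i^8$. Call the grid intervals of length $2^{i+1}M$ the *$i$-windows*. In such a window $I'$, let $\zeta_1,\ldots,\zeta_{2M}$ be the successive sums $2^{-i/2}S^{(p)}(J)$, $J\in\mathcal D_i$. Then

$$\Gamma_i:=Q_{i+1}(I')-Q_i(I')=M^{-1}\sum_{b\le M}\zeta_{2b-1}\zeta_{2b}.$$

Put $\bar\zeta_b=[\zeta_b]_i$, $A_b=M^{-1}\sum_{a\ge b}\bar\zeta_{2a-1}\bar\zeta_{2a}$ and $\phi(y)=(y^2+i^{-4})^{1/2}$. Since $0\le\phi''\le i^2$,

$$E\phi(A_1)\le i^{-2}+M^{-1}\sum_bE\big[\bar\zeta_{2b-1}\bar\zeta_{2b}\phi'(A_{b+1})\big]+i^6/M.$$

The function $\bar\zeta_{2b}\phi'(A_{b+1})$ is $2^{-i/2}$-Lipschitz in each variable of block $2b$. It is $2^{-i/2}i^4/M$-Lipschitz in each later variable. Use Lemma A.2(c) to replace $A_1$ by $\Gamma_i$ and $\bar\zeta_{2b-1}$ by $\zeta_{2b-1}$. Lemma A.2(b) then yields

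$$E|\Gamma_i|\le2^{-i}\sum_{l<2^{i+1}}l\,c_l+C_pi^{-2}.$$

The right side is summable over $i$.

For each integer $k$, let $\Gamma_i(k)$ refer to the $i$-window $I_i(k)$ containing $k$. The sequence

$$Y_{i_0}(k)=|Q_{i_0}(I_{i_0}(k))-\eta_p|+\sum_{i\ge i_0}|\Gamma_i(k)|$$

is stationary in $k$. The bound just proved and the $L^1$ form of Theorem 3.2(ii) give $EY_{i_0}(0)\to0$.

For large $j$, each $I\in\mathcal D_j$ is a union of $i$-windows for every $i<i(j)$. Telescoping gives

$$|Q_{i(j)}(I)-\eta_p|\le|I|^{-1}\sum_{k\in I}Y_{i_0}(k).$$

The intervals in (8) have length comparable to their right endpoints. By the ergodic theorem, the upper limit in (8) is therefore bounded by a variable with mean $EY_{i_0}(0)$. Letting $i_0\to\infty$ proves (8). By Fubini's theorem, fix a deterministic grid for which (8) holds a.s. for every $p$.

**Step 2. Choice of scales.** For $j\ge64$, put

$$\kappa_j=jN_j^{-1/2}\le j^{-4},\qquad u_j(p)=\sum_lc_l\min\{1,\ lN_j2^{-j},\ (6p2^j/l)^{1/4}\}.$$

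For each fixed $p$,

$$\sum_ju_j(p)/\log j<\infty.\tag{9}$$

To see this, fix $l$. The ranges $2^j\le l$ and $2^j>lN_j$ contribute geometrically bounded sums. If $j_1$ is the first index with $l<2^j\le lN_j$, there are only $O(\log j_1)$ such indices, each with weight at most $1/\log j_1$. The coefficient of $c_l$ in (9) is thus bounded uniformly in $l$.

For fixed $p$, (8) and Lemma A.2 show that the following statements hold a.s. for all large $j$ and all $I\in\mathcal D_j$ contained in $(0,6p2^j]$:

$$\begin{gathered}|Q_{i(j)}(I)-\eta_p|<p^{-2},\qquad |S^{(p)}(J)|\le2^{j/2}\kappa_j\quad(J\in\mathcal D_{i(j)},\ J\subset I),\\ S^*(I)\le6\sigma a_j,\qquad\max_{n\le6p2^j}\Big|\sum_{k=1}^n(\xi_k-\xi_k^{(p)})\Big|\le24\sigma_p\sqrt p\,a_j .\end{gathered}\tag{10}$$

Choose integers $1\le p_j\le j$ with $p_j\to\infty$ and $p_{j+1}-p_j\in\{0,1\}$. Let them increase so slowly that (10) holds eventually a.s. with $p=p_j$, and

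$$\sum_jp_j\{u_j(p_j)/\log j+C_{p_j}j^{-2}\}<\infty.\tag{11}$$

Here $C_p$ is the constant in (14) below, which depends only on $p$. For this choice, start using each value $p\ge2$ only after both the corresponding tail sum and the probability of any later failure of (10) are below $2^{-p}$.

Let $n_j$ be the first right endpoint of $\mathcal D_j$ that is at least $p_j2^j$. Then $n_j<n_{j+1}\le6p_j2^j$. The interval $(n_j,n_{j+1}]$ is a union of at most $6p_j$ members of $\mathcal D_j$. Call these the *pieces of level $j$*.

**Step 3. Stopping and completing each piece.** For a piece $I$ of level $j$, write $p=p_j$, $N=N_j$, $\kappa=\kappa_j$, $\varepsilon=p^{-2}$ and $V=V_j=\eta_p+4\varepsilon$. Notice that $\kappa^2\le\varepsilon$ and $\kappa/\varepsilon\le j^{-2}$.

Number the blocks $J_1,\ldots,J_N\in\mathcal D_{i(j)}$ of $I$ from right to left. Define

$$y_b=2^{-j/2}S^{(p)}(J_b),\quad\bar y_b=[y_b]_\kappa,\quad w_b=\sum_{a\le b}\bar y_a,\quad v_b=\sum_{a\le b}\bar y_a^2.$$

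Independently for each piece, draw $\theta$ uniformly from $[\eta_p+\varepsilon,\eta_p+2\varepsilon]$ and an independent standard normal variable $G_I$. Let $\nu$ be the first $b$ with $v_b\ge\theta$, or $N$ if there is none. Set

$$Z_I=w_\nu+(V-v_\nu)^{1/2}G_I.$$

Always $V-v_\nu\ge\varepsilon$. Under (10), $\nu=N$ and

$$|Z_I-2^{-j/2}S^{(p)}(I)|\le\sqrt{5\varepsilon}\,|G_I|.\tag{12}$$

We need the following regularity bound. If $|g|\le D$ and $g$ is $L$-Lipschitz, then $E(g(Z_I)\mid\xi)$ has Lipschitz constant at most

$$2^{-j/2}(2L+8D\kappa/\varepsilon)\tag{13}$$

in each $\xi_k$, $k\in I$.

Indeed, changing one $\bar y_a$ by $\delta$ shifts every $w_b$, $b\ge a$, by $\delta$. It shifts every $v_b$, $b\ge a$, by the same amount $\Delta$, with $|\Delta|\le2\kappa|\delta|$. For fixed $\nu$, write the square root as $\max(V-v_\nu,\varepsilon)^{1/2}$. The expectation over $G_I$ then changes by at most $2L|\delta|$.

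For $b>a$, the disjoint intervals of $\theta$ defining $\{\nu=b\}$ are all translated by $\Delta$. Their probabilities change by at most $2|\Delta|/\varepsilon$ in total. Those for $b<a$ do not change. The law of $\nu$ therefore changes by at most $4|\Delta|/\varepsilon$ in $\ell^1$, proving (13).

**Step 4. Coupling with Gaussian variables.** Put $\omega_j=(\log j)^{-1/2}$ and $\|z\|^2=\sum_I\omega_{j(I)}^2z_I^2$, where $j(I)$ is the level of $I$. Let $Z_I'\sim N(0,V_{j(I)})$ be independent of one another and of everything above.

Restrict attention to the first $R$ pieces. Let $\varphi$ be a function of these coordinates such that both $\varphi$ and its gradient are 1-Lipschitz for this Euclidean structure. Replace $Z_I$ by $Z_I'$, one piece at a time, from left to right. For a piece $I$ of level $j$, define

$$U(v,w)=E\big[\varphi(Z'_{<I},\,w+\sqrt{V-v}\,G_I,\,Z_{>I})\mid\xi\big],\qquad v\le V-\varepsilon.$$

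This random function depends only on variables to the right of $I$. Gaussian smoothing gives

$$U_v=-\tfrac12U_{ww},\quad|U_w|\le\omega_j,\quad|U_{ww}|\le\omega_j^2,\quad|\partial_w^3U|\le C/\varepsilon,\quad|\partial_w^4U|\le C/\varepsilon^{3/2}.$$

With $\chi(v)=P(\theta>v)$, we have $P(\nu\ge b\mid\xi)=\chi(v_{b-1})$. The replacement error is therefore

$$E[U(v_\nu,w_\nu)-U(0,0)]=\sum_bE\big[\chi(v_{b-1})\{U(v_b,w_b)-U(v_{b-1},w_{b-1})\}\big].$$

By Taylor's formula and the heat equation, the difference in braces equals $\bar y_bU_w(v_{b-1},w_{b-1})+O(\kappa^3/\varepsilon)$. Also $N\kappa^3\le j^{-2}$. By Lemma A.2(c), replacing $\bar y_b$ by $y_b$ costs at most $C_pj^{-2}$ in total. It remains to bound $\sum_bEy_b\Phi_b$, where

$$\Phi_b=\chi(v_{b-1})U_w(v_{b-1},w_{b-1}).$$

The function $\Phi_b$ depends only on variables to the right of $J_b$. Its Lipschitz constant in a variable of $I$ is at most $2^{-j/2}(\omega_j^2+C\kappa/\varepsilon)$. For a variable in a later piece of level $j'$, apply (13) to $\partial_I\varphi$, with $D=\omega_j$ and $L=\omega_j\omega_{j'}$. In both cases, a variable of level $j'\ge j$ has Lipschitz constant at most $C\omega_j^22^{-j'/2}$.

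For a lag $l$, the fraction of indices $k\in I$ for which $k+l$ lies beyond the block of $k$ is at most $\min(1,lN2^{-j})$. If $k+l$ has level $j'$, then

$$l\le6p_{j'}2^{j'}\le6p\,2^j4^{j'-j},\qquad\text{so}\qquad2^{-(j'-j)/2}\le(6p2^j/l)^{1/4}.$$

Lemma A.2(b) now bounds the absolute replacement error by

$$Cu_j(p)/\log j+C_pj^{-2}.\tag{14}$$

By (11), $|E\varphi(Z)-E\varphi(Z')|$ is bounded uniformly in $R$ and $\varphi$.

We use the regularization of Lasry and Lions (1986): every 1-Lipschitz function on a Euclidean space is within uniform distance 1 of a 1-Lipschitz function with 1-Lipschitz gradient. Kantorovich–Rubinstein duality then gives couplings of the first $R$ coordinates with $E\|Z-Z'\|$ bounded uniformly in $R$. Tightness in the product topology and Fatou's lemma give a coupling of the whole sequences with

$$\sum_I\frac{(Z_I-Z_I')^2}{\log j(I)}<\infty\quad\text{a.s.}\tag{15}$$

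Realize this coupling on an extension of the original space. Choose a Brownian motion $B$ whose increment over each piece of level $j$ is $2^{j/2}Z_I'/\sqrt{V_j}$.

**Step 5. Summing the errors.** There are at most $6j$ pieces at level $j$. By the Borel–Cantelli lemma, eventually $|G_I|\le3\sqrt{\log j}$, and $B$ oscillates by $O(a_j)$ on each such piece. Uniformly for $n_j<n\le n_{j+1}$, the difference

$$(S_n-S_{n_j})-\sqrt\eta\,(B_n-B_{n_j})$$

is a sum of five errors, with $p=p_j$:

- The final incomplete piece contributes $O(a_j)$, by (10).
- Truncation contributes $O(\sigma_p\sqrt p\,a_j)$, by (10).
- The added normal variables contribute $O(p\sqrt\varepsilon\,a_j)=O(a_j)$, by (12).
- The coupling contributes $o(\sqrt p\,a_j)$, by (15) and the Cauchy–Schwarz inequality.
- Replacing $\sqrt{V_j}$ by $\sqrt\eta$ contributes $o(\sqrt p\,a_j)$, by the Brownian law of the iterated logarithm.

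Each error is $o(\sqrt{p_j}\,a_j)$. These scales grow at least geometrically, so the sum over all levels up to $j$ has the same order. Since $p_j2^j\le n$, it is $o(\sqrt{n\log\log n})$. This proves the ergodic case.

In general, Lemma A.3 gives such a coupling with Wiener measure for almost every ergodic component. The pairs consisting of a component and a valid coupling form a Borel set. The Jankov–von Neumann theorem (Kechris, 1995, Theorem 18.1) provides a universally measurable choice of coupling. Mixing these choices proves the theorem. The conditional law of $B$ is always Wiener measure, so $B$ is independent of $\eta$. ∎

### A.4 Proofs of Corollaries 3.1 and 3.2

Under (A4), Taylor's formula gives $E\widehat F_n(x)-F(x)=O(h_n^2)=o(n^{-1/2})$. The functions in Corollary 3.1 satisfy (A2) with $\psi(y)=\mathbf 1(y\le x)-F(x)$. Thus $T_n=W_n(1)+o(1)$, and Theorem 3.1 identifies the limit points.

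The bounds (1) follow from $\tau\le\sigma^2$, the portmanteau theorem and the reflection principle. For equality, use the sequence in Theorem 3.1(ii). Stop $B$ at time $\sigma^2$ or when $B$, respectively $|B|$, first reaches $z'\sigma$, where $z'>z$. Then let $z'\downarrow z$.

The statements about $F_n$ in Corollary 3.2 follow from Theorems 3.2 and 3.3. For the studentized statistic, replacing $F_n(x)$ by $F(x)$ changes $\sqrt{\hat\eta_n}$ by only $O_P(\sqrt{\ell/n})$.

Finally, put $\alpha_n=\sqrt n(F_n-F)$. Lemma A.1 gives $\|\alpha_n(s)\|_2\le1/2$. Continuity of $F$ and (A5) give

$$\sup_n\|\alpha_n(s)-\alpha_n(x)\|_2^2\le|F(s)-F(x)|+2\sum_l|H_l(s,s)-H_l(s,x)-H_l(x,s)+H_l(x,x)|\to0$$

as $s\to x$. By Minkowski's inequality and dominated convergence,

$$\sqrt n\big(\widehat F_n(x)-E\widehat F_n(x)\big)-\alpha_n(x)=\int\{\alpha_n(x-h_nu)-\alpha_n(x)\}\,dK(u)\to0\quad\text{in }L^2.$$

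Together with the bias bound, this transfers both weak limits to $\widehat F_n(x)$. ∎
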